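# The price of gate closure: Competitive bidding with inventory constraints under delayed market clearing

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive strategies for trading with an inventory assume that each auction clears before the next bid is due. Day-ahead auctions and early gate closure violate this assumption: several bids are outstanding at once, and any subset of them may be accepted. We study cost minimization and profit maximization under an arbitrary periodic clearing calendar. The participant is a price taker with lossless storage. It submits bid curves, knows the demand or supply of the slot being bid, and faces prices in $[1,\theta]$. Imbalances are settled at prices no better than the worst market price, and overtrading may be forbidden.

We give a deterministic strategy whose competitive ratio solves one scalar equation and holds for all rate limits. When the storage can be filled (for a buyer) or emptied (for a seller) in one slot, no randomized strategy does better. For such storage and sessions of $D\ge2$ simultaneous auctions, a buyer who may not overbuy has optimal ratio exactly $\theta-(\theta-1)/D$, compared with $\Theta(\sqrt\theta)$ under sequential clearing. If surplus can be resold at the lowest price, the optimal ratio is $(1+\sqrt{D\theta})^2/(1+D+2\sqrt{D\theta})$ for $D\ge3$. The seller's optimal ratio is asymptotic to $\kappa_D\ln\theta$ as $\theta\to\infty$, with an explicit constant $\kappa_D\sim D/\ln D$.

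**Keywords:** Online bidding, Inventory management, Day-ahead market, Energy storage, Competitive analysis

## 1. Introduction

This paper concerns a participant who trades an asset through a sequence of auctions and owns an inventory of capacity $B$. In CostMin, it buys the asset to cover a time-varying demand. In ProfitMax, it sells a time-varying supply. Prices are adversarial and lie in $[1,\theta]$.

Both problems are well understood when the current price is visible. The optimal competitive ratios are of order $\sqrt\theta$ and $\ln\theta$, respectively [2,3,4]. Lee et al. [1] observed that a bidder does not see the current price. They showed that a menu of bids compensates for this, with a loss that vanishes as the menu grows.

Their model still assumes that the bidder learns the outcome of slot $t-1$ before bidding for slot $t$. Electricity markets rarely allow this. A day-ahead market collects the bids for a whole day at once, and real-time markets commonly close several slots before delivery. The bidder then does not know its own inventory level, on which the existing threshold rules depend.

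A longer menu cannot remove this difficulty. Suppose that $D$ bids are outstanding. If only one of their slots has a good price, that bid should be large. If all of them do, large bids commit more than the inventory can deliver. We ask how much this conflict costs and how to bid in its presence.

### 1.1. Our contributions

**Algorithm design.** We propose LAGBID, one deterministic strategy for both problems. It handles every periodic calendar, all rate limits, and penalties for overtrading that range from settlement at the worst market price to prohibition.

**Competitive analysis.** We associate a function $K$ with the calendar and the penalty. The ratios of LAGBID are obtained by solving $K(z)=1-z+\beta z$, with $\beta=1/\theta$ for the buyer and $\beta=\theta$ for the seller. We prove a matching lower bound against randomized strategies when the storage can be filled (buyer) or emptied (seller) in one slot (Theorem 1). This includes the storage model analyzed in [1].

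**Evaluation of market designs.** We evaluate the ratios for sessions of simultaneous auctions (Theorem 2) and bound them for all other calendars (Theorem 3). If overbuying is forbidden, two outstanding bids already raise the buyer's ratio from order $\sqrt\theta$ to order $\theta$. This remains true for every fixed charging duration (Proposition 2). In contrast, a randomized bidder suffers no loss from delay if the operator caps each trade at what the inventory can deliver (Proposition 3).

## 2. Problem formulation

### 2.1. System model

Slots are indexed by $t=1,\dots,T$, where $T$ is unknown. The clearing price is $p(t)\in[1,\theta]$, with $\theta>1$ known. The storage has level $b(t)\in[0,B]$, a known initial level, and charge and discharge limits $\rho_c,\rho_d\in(0,B]$.

A *calendar* is a nondecreasing map $\sigma:\mathbb Z\to\mathbb Z$ with $\sigma(t)<t$ and $\sigma(t+P)=\sigma(t)+P$ for some period $P$. The bid for slot $t$ may depend on the prices of slots up to $\sigma(t)$, and on the demands or supplies of slots up to $t$. The *lag* of the calendar is $D=\max_t(t-\sigma(t))$. There are three main examples.

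- Sequential clearing, as in [1], has $\sigma(t)=t-1$.
- Sessions of $D$ simultaneous auctions have $\sigma(t)=D\lfloor (t-1)/D\rfloor$.
- Rolling gate closure has $\sigma(t)=t-D$.

### 2.2. Cost minimization and profit maximization problems

Let $x(t)$ be the traded quantity. Given demands $d(t)$, the offline CostMin problem minimizes $\sum_t p(t)x(t)$ subject to
$$b(t)=b(t-1)+x(t)-d(t)\in[0,B],\qquad (d(t)-\rho_d)^+\le x(t)\le d(t)+\rho_c .$$
Given supplies $u(t)$, the offline ProfitMax problem maximizes $\sum_t p(t)x(t)$ subject to
$$b(t)=b(t-1)-x(t)+u(t)\in[0,B],\qquad (u(t)-\rho_c)^+\le x(t)\le u(t)+\rho_d .$$

**Table 1.** Common notation for the two problems.

| Symbol | Meaning | CostMin | ProfitMax |
|---|---|---|---|
| $e(t)$ | arriving quantity | $d(t)$ | $u(t)$ |
| $r(t)$ | backlog | $B-b(t)$ | $b(t)$ |
| $\rho,\ \rho'$ | rate limits | $\rho_c,\ \rho_d$ | $\rho_d,\ \rho_c$ |
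| $q(t)\in[0,1]$ | price quality | $\frac{\theta-p(t)}{\theta-1}$ | $\frac{p(t)-1}{\theta-1}$ |
| $a$ | tolerance for overtrading | $\frac{\theta-1}{\theta-\pi}$ | $\frac{\theta-1}{\pi-1}$ |
| $\beta$ | problem parameter | $1/\theta$ | $\theta$ |

The price $\pi$ is defined below. In this notation, both sets of constraints read
$$r(t)=r(t-1)+e(t)-x(t)\in[0,B],\qquad (e(t)-\rho')^+\le x(t)\le e(t)+\rho. \tag{1}$$
A *plan* is a sequence satisfying (1).

### 2.3. Bids and imbalances

A bid is a curve that gives $x(t)$ as a nondecreasing function of $q(t)$, within the rate limits in (1). The cleared quantity is traded at $p(t)$. Section 3.4 treats finite menus of bids.

The cleared quantity may push the backlog out of $[0,B]$. It is then returned to the nearest endpoint as follows.

▷ **Undertrade.** If the backlog would exceed $B$, the missing amount is traded at the worst market price. The buyer pays $\theta$ for uncovered demand, and the seller receives $1$ for overflow.

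▷ **Overtrade.** If the backlog would be negative, the excess is reversed at a price $\pi$. The buyer resells at $\pi\le1$, and the seller buys back at $\pi\ge\theta$. Thus $a\in(0,1]$, and $a=1$ means reversal at the worst market price. We write $a=0$ when overtrading is forbidden on every input.

The net trade lies between $x(t)$ and $e(t)$, so it respects the rate limits. Proposition 1 covers markets that allow no imbalance of either kind.

### 2.4. The online problems and earlier work

A strategy is *$c$-competitive* if on every input
$$\mathbb E[\mathrm{cost}]\le c\cdot\mathrm{OPT}+C,\qquad\text{respectively}\qquad \mathbb E[\mathrm{profit}]\ge \mathrm{OPT}/c-C .$$
Here OPT is the value of the best plan, and $C$ is independent of the input and of $T$. An additive constant is also allowed in [1,2].

Both problems descend from one-way trading [5] and $k$-search [6]. Yang et al. [2] solved CostMin with known current price, including rate limits. Other extensions treat concave revenues [7], horizon uncertainty [8], smoothing costs [9], and peak charges [10]. In these models, every decision is made with knowledge of all earlier trades. Batched arrivals in online matching [11] are different, because there the algorithm sees the whole batch before acting.

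Day-ahead storage bidding has been studied with stochastic price models [12,13], as has the question of who should manage the state of charge [14]. We know of no earlier competitive analysis of CostMin or ProfitMax with lag greater than one.

## 3. Online bidding strategy design

Fix $z\in(0,1]$ and put $h(v)=1/v-a$, which is nonnegative and decreasing on $(0,1]$. A finitely supported nonnegative sequence $(\Delta_t)_{t\in\mathbb Z}$ is *$z$-admissible* if
$$v_t:=z+\sum_{i\le\sigma(t)}\Delta_i+\Delta_t\le1\qquad\text{whenever }\Delta_t>0 .$$
Define
$$K(z)=a(1-z)+\sup_{\Delta\ z\text{-admissible}}\ \sum_t\Delta_t\,h(v_t). \tag{2}$$

To interpret (2), consider a bidder who wants its gain to keep pace with the best quality above $z$. On seeing quality $v_t$, it must secure the increment $\Delta_t$ that its *known* trades have not yet secured. This takes a quantity proportional to $\Delta_t/v_t$. For $a=0$, therefore, $K$ measures the most inventory that this behavior can consume. Related sums appear in online learning with feedback graphs [15].

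Let $z_\beta\in(0,1)$ be the solution of
$$K(z)=1-z+\beta z, \tag{3}$$
which exists and is unique by Lemma 1 below.

### 3.1. The bidding strategy LAGBID

LAGBID uses the parameters $z=z_\beta$ and $\lambda=1/K(z)$. It borrows two ideas: splitting the inventory into virtual storages [2], and trading only what is needed to protect a target ratio [5,7]. The new ingredients are additive levels, which handle delay, and lanes, which handle rate limits using only outdated information.

**Virtual units.** Put $f(t)=\min\{e(t),\rho'\}$ and $k(t)=f(t)+\rho$. The rate limits say that
$$x(t)=e(t)-f(t)+w(t),\qquad 0\le w(t)\le k(t).$$
Let $U(t)=r(0)+\sum_{i\le t}f(i)$ and $W(t)=\sum_{i\le t}w(i)$. The remaining constraint on a plan is $U(t)-B\le W(t)\le U(t)$.

We regard each real $s>0$ as an infinitesimal unit. The units *live* in slot $t$ form the interval
$$I_t=\big((U(t-1)-B)^+,\ U(t)\big].$$
Every plan satisfies $(W(t-1),W(t)]\subseteq I_t$.

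**Additive levels.** Unit $s$ has level $Z_t(s)=z+\sum_{1\le i\le t}\Delta_i(s)$, with increments defined in Algorithm 1. A level plays the role of a reservation price. When several outstanding bids succeed, their increments add, so the level can exceed every quality seen so far.

**Lanes.** In slot $t$, two live units belong to the same lane if they differ by a multiple of $k(t)$. The quality passes along each lane as in insertion sort: a unit forwards the smaller of what it receives and its own known level.

---

**Algorithm 1** LAGBID, for each slot $t$.

1. Set $\xi(s)\leftarrow Z_{\sigma(t)}(s)$ and $k\leftarrow k(t)$.
2. Let $I_t^0$ be the initial segment of $I_t$ of length $\min\{k,|I_t|\}$. For $s\in I_t^0$, let $\zeta(s)$ be the minimum of $\xi$ on the lane of $s$.
3. Submit the following curve, where the integral is zero at $q=0$:
$$q\ \mapsto\ e(t)-f(t)+\lambda\int_{I_t^0}\big(1-\zeta(s)/q\big)^+ds .$$
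4. When $q(t)$ is announced, set $\Delta_t=0$ outside $I_t$. For $s\in I_t$, set
$$v_t(s)\leftarrow\min\Big(\{q(t)\}\cup\{\xi(s-jk):j\ge1,\ s-jk\in I_t\}\Big),\qquad \Delta_t(s)\leftarrow\big(v_t(s)-\xi(s)\big)^+ .$$

---

Steps 1–3 use only information that the calendar allows. All functions of $s$ are step functions, so the integral is a finite sum.

### 3.2. Competitive analysis of LAGBID

Our main result is the following.

**Theorem 1.** *Fix $\theta>1$, a calendar, and $a\in[0,1]$. Let*
$$\alpha_{\rm buy}=1/K(z_{1/\theta}),\qquad \alpha_{\rm sell}=K(z_\theta).$$

*(i) For every capacity and all rate limits, LAGBID is $\alpha_{\rm buy}$-competitive for CostMin and $\alpha_{\rm sell}$-competitive for ProfitMax.*

*(ii) If $\rho=B$, no randomized strategy has a smaller ratio, even if it knows all demands or supplies in advance.*

For $D=1$, Lemma 1 gives $K(z)=\ln(1/z)$. Then $\alpha_{\rm buy}$ is the Lambert-$W$ ratio of [1,2], and $\alpha_{\rm sell}$ is the one-way trading constant of [5], which solves $c=\ln\frac{\theta-1}{c-1}$. This is below the value $1+\ln\theta$ quoted in [1] because the additive constant absorbs the stock left at the horizon. We call these two values the *sequential ratios*.

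We prove part (i) in four lemmas and part (ii) in Section 3.3.

**Lemma 1.** *Every $z$-admissible sequence has $\sum_t\Delta_t\le D(1-z)$, and*
$$\ln(1/z)\le K(z)\le D\ln(1/z)-a(D-1)(1-z). \tag{4}$$
*The function $L(z)=K(z)-(1-z)$ is continuous and nonincreasing on $(0,1]$. Hence (3), which reads $L(z)=\beta z$, has a unique solution.*

**Proof.** Consider the slots of one residue class modulo $D$ that have $\Delta_t>0$. Let $z=y_0<y_1<\cdots$ be the running totals of their increments, started at $z$. Since $\sigma(t)\ge t-D$, the $j$th such slot has $y_j\le v_t\le1$. Its term in (2) is therefore at most $\int_{y_{j-1}}^{y_j}h$.

The class thus has total increment at most $1-z$ and contributes at most $\int_z^1h=\ln(1/z)-a(1-z)$. Summing over classes gives both upper bounds. A fine partition of $[z,1]$ placed on a single class gives the lower bound.

Now let $z'<z$. Given a $z$-admissible sequence, insert the increment $z-z'$ at least $D$ slots before its support. The result is $z'$-admissible, and the old values $v_t$ are unchanged. Hence $K(z')\ge K(z)+(z-z')/z$, so $L$ is nonincreasing.

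Conversely, multiply a $z'$-admissible sequence by $\eta=(1-z)/(1-z')$. The result is $z$-admissible, and each $v_t$ grows by at most $z-z'$. The supremum in (2) at $z$ is therefore at least $\eta$ times the supremum at $z'$, minus $D(z-z')/z'^2$. This proves continuity. Finally, (4) gives $L(0^+)=\infty$ and $L(1)=0$. □

Let $O(t)$ be the total overtrade through slot $t$. Define the *gain* of a strategy as
$$G=\sum_tq(t)x(t)-O(T)/a,$$
where the last term is omitted if $a=0$. Let $G^*$ be the largest gain of a plan, and let $Q=\sum_te(t)$. A strategy has the *$(\lambda,z)$-guarantee* if, for some constant $C$ and all inputs,
$$\mathbb E[G]\ge\lambda(G^*-zQ)-C. \tag{5}$$

**Lemma 2.** *Let $z\in(0,1)$ and $\lambda=1/(1-z+\beta z)$. Then (5) is equivalent to being $c$-competitive, with $c=\lambda$ for CostMin and $c=1/\lambda$ for ProfitMax. In both cases, $c$ increases from $1$ to $\theta$ as $z$ goes from $0$ to $1$.*

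**Proof.** The net amount traded, including imbalances, is $N=Q+r(0)-r(T)$, so $|N-Q|\le B$. The buyer's cost is $\theta N-(\theta-1)G$, and the seller's profit is $N+(\theta-1)G$. The same formulas hold for plans. Up to additive constants, $c$-competitiveness therefore reads
$$\mathbb E[G]\ge c\Big(G^*-\frac{\theta(c-1)}{c(\theta-1)}Q\Big),\qquad\text{respectively}\qquad \mathbb E[G]\ge\frac1c\Big(G^*-\frac{c-1}{\theta-1}Q\Big).$$
These are (5) with the stated parameters. □

We turn to the strategy. The increments in Step 4 telescope along each lane: for $s\in I_t$,
$$\sum_{j\ge0}\Delta_t(s-jk)=\Big(q(t)-\min_{j\ge0:\ s-jk\in I_t}\xi(s-jk)\Big)^+. \tag{6}$$
Consequently, the cleared quantity satisfies
$$w(t)=\int\frac{\lambda\Delta_t(s)}{q(t)}\,ds, \tag{7}$$
with $0/0=0$. We say that unit $s$ trades $\lambda\Delta_t(s)/q(t)$ in slot $t$. By (4), $\lambda(1-z)\le1$. Step 3 then gives $w(t)\le k(t)$, so the bids respect the rate limits.

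**Lemma 3.** *For every unit $s$ and every set $S$ of slots,*
$$\sum_{i\in S}\frac{\lambda\Delta_i(s)}{q(i)}\le1+a\lambda\Big(\sum_{i\in S}\Delta_i(s)-(1-z)\Big).$$

**Proof.** If $\Delta_i(s)>0$, then $Z_{\sigma(i)}(s)+\Delta_i(s)=v_i(s)\le q(i)\le1$. Thus $(\Delta_i(s))_i$ is $z$-admissible. Since $h$ is nonnegative and decreasing,
$$\sum_{i\in S}\Delta_i(s)\,h(q(i))\le K(z)-a(1-z).$$
Multiplying by $\lambda=1/K(z)$ gives the claim. □

The next lemma compares LAGBID with every plan. Put $\hat Z_t=\min\{Z_t,1\}$ and
$$\Gamma(t)=\int_0^\infty(Z_t-z)\,ds-\frac{O(t)}{a\lambda},$$
again omitting the last term if $a=0$. By (7), $\lambda\Gamma(t)=\sum_{i\le t}q(i)w(i)-O(t)/a$.

**Lemma 4.** *If $a=0$, LAGBID never overtrades. For every $a$, every $t$, and every plan $w^*$ on slots $1,\dots,t$,*
$$\Gamma(t)\ \ge\ \sum_{i\le t}(q(i)-z)\,w^*(i)+\int_{W^*(t)}^\infty(\hat Z_t-z)\,ds. \tag{8}$$

**Proof.** We use induction on $t$. Both sides vanish at $t=0$.

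*Case 1: no overtrade occurs in slot $t$.* Let $J=(W^*(t-1),W^*(t)]\subseteq I_t$. The left side of (8) grows by $\int\Delta_t$. The right side grows by
$$\int_J\big(q(t)-\hat Z_{t-1}\big)\,ds+\int_{W^*(t)}^\infty\big(\hat Z_t-\hat Z_{t-1}\big)\,ds .$$
The second integral is at most $\int_{W^*(t)}^\infty\Delta_t$. For the first, use (6), $\xi\le Z_{t-1}$, and $q(t)\le1$. For $s\in J$, they give
$$\sum_{j\ge0}\Delta_t(s-jk)\ge\big(q(t)-Z_{t-1}(s)\big)^+\ge q(t)-\hat Z_{t-1}(s).$$
Since $|J|\le k$, the translates $J-jk$ are disjoint, and they lie below $W^*(t)$. The first integral is therefore at most $\int_0^{W^*(t)}\Delta_t$, and (8) is preserved.

*Case 2: an overtrade occurs in slot $t$.* Let $t_0$ be the last earlier slot with an undertrade, and put $Y=U(t_0)-B$. If there is none, put $t_0=Y=0$. In both cases $r(t_0)=U(t_0)-Y$. Also $Y\ge0$, because $r(i)\le r(i-1)+f(i)$ implies $r(i)\le U(i)$.

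In slots $t_0+1,\dots,t$, there is no undertrade, and all live units lie in $(Y,U(t)]$. Since $r(t)=0$, equation (7) and Lemma 3 give
$$O(t)-O(t_0)=\sum_{t_0<i\le t}w(i)-(U(t)-Y)\le a\lambda\int_Y^{U(t)}\big(Z_t-Z_{t_0}-(1-z)\big)\,ds .$$
For $a=0$, this contradicts the overtrade in slot $t$. For $a>0$, it rearranges to
$$\Gamma(t)\ge\Gamma(t_0)+(1-z)(W^*(t)-Y)+(1-z)(U(t)-W^*(t)). \tag{9}$$

The cumulative quantities $\min\{W^*(i),Y\}$, for $i\le t_0$, define a plan. It trades exactly the first $Y$ units of $w^*$, because $W^*(t_0)\ge Y$. By induction, $\Gamma(t_0)$ is at least the contribution of those units to the sum in (8). The second term of (9) bounds the contribution of the remaining units. The third term bounds the integral in (8), because $\hat Z_t\le1$ and $Z_t=z$ beyond $U(t)$. □

**Proof of Theorem 1(i).** Since $\lambda(1-z)\le1$, we have $q\ge\lambda(q-z)$ for all $q\in[0,1]$. Apply this to the forced quantities $e(t)-f(t)$, and add $\lambda$ times (8) at $t=T$. For a plan $x^*$ of maximum gain, we obtain
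$$G\ge\lambda\sum_t(q(t)-z)\,x^*(t)\ge\lambda\big(G^*-z(Q+B)\big).$$
Lemma 2 and equation (3) complete the proof. □

### 3.3. A matching lower bound

Under delay, it is not clear that trading as little as possible is optimal. An extra trade today reduces the size of each of the $D$ bids needed tomorrow. We show that this does not help against a sequence that maximizes (2). Its first-order conditions supply the probabilities of a hard input distribution, to which we apply Yao's principle [16].

Write $i\preceq t$ if $i=t$ or $i\le\sigma(t)$.

**Lemma 5.** *Fix $z\in(0,1)$ and a finite nonempty window of slots. Among the $z$-admissible sequences supported in the window, some $\Delta$ maximizes $\Phi=\sum_t\Delta_th(v_t)$. On its support $S$, there are weights $\mu_t>0$ such that*
$$\sum_{t\in S:\ i\preceq t}\mu_t=h(v_i)\quad(i\in S),\qquad\qquad \sum_{t\in S}\mu_t(v_t-z)=\Phi. \tag{10}$$

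**Proof.** The admissible sequences in the window are exactly the outputs of the recursion $\Delta_t=(q_t-z-\sum_{i\le\sigma(t)}\Delta_i)^+$ with $q_t\in[0,1]$. They form a compact set, so a maximizer exists. The maximum is positive, so $S$ is nonempty.

On $S$, we have $v-z\mathbf 1=A\Delta$, where $A_{ti}=\mathbf 1[i\preceq t]$ is triangular with unit diagonal. Take $v$ as the free variable. Then
$$\Phi=h(v)^{\top}A^{-1}(v-z\mathbf 1).$$
The vector $\mu=(A^{\top})^{-1}h(v)$ satisfies (10), and
$$\frac{\partial\Phi}{\partial v_t}=\mu_t-\frac{\Delta_t}{v_t^2}.$$
Lowering one coordinate $v_t$ slightly keeps all increments on $S$ positive and all coordinates at most $1$. It therefore preserves admissibility. Maximality gives $\partial\Phi/\partial v_t\ge0$, and hence $\mu_t>0$. □

**Lemma 6.** *Let $\rho=B$, $z\in(0,1)$, and $\lambda>0$. If a randomized strategy has the $(\lambda,z)$-guarantee, then $\lambda K(z)\le1$.*

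**Proof.** The input consists of phases of equal length, a multiple of $P$. Each phase has three parts:

- $\lceil B/\rho'\rceil$ slots of quality $0$, over which a total quantity $B$ arrives evenly;
- a window, for which we take $S,v,\mu,\Phi$ from Lemma 5;
- one final slot.

Nothing arrives in the last two parts. Put $M=a+\sum_t\mu_t$. Each phase independently follows one of the scenarios below, with all unspecified qualities equal to $0$.

- Scenario $\omega_t$, for $t\in S$, has probability $\mu_t/M$. It sets $q(i)=v_i$ for the slots $i\in S$ with $i\preceq t$.
- Scenario $\omega_*$ has probability $a/M$. It sets $q(i)=v_i$ for all $i\in S$, and gives the final slot quality $1$.

A plan can raise its backlog to $B$ in the first part and trade $B$ in the best slot. By (10), each phase contributes at least $B(\Phi+a(1-z))/M$ to the expectation of $G^*-zQ$.

For the online strategy, condition on its random bits and on the earlier phases. Let $x_i$ be its trade in slot $i\in S$ under $\omega_*$, and let $x_*$ be its trade in the final slot. If $i\preceq t$, then $\omega_t$ and $\omega_*$ agree in slot $i$ and in all slots up to $\sigma(i)$. The strategy therefore also trades $x_i$ under $\omega_t$, and its gain in that scenario is at most $\sum_{i\in S:\,i\preceq t}v_ix_i$. By (10), the $\mu$-weighted sum of these gains is at most
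$$\sum_{i\in S}h(v_i)\,v_ix_i=\sum_{i\in S}(1-av_i)\,x_i. \tag{11}$$

Under $\omega_*$, the overtrade is at least $\sum_ix_i+x_*-B$. Since $a\le1$, the gain $G_*$ in this scenario satisfies
$$a\,G_*\le B-\sum_{i\in S}(1-av_i)\,x_i. \tag{12}$$
This also holds for $a=0$, because $\omega_*$ is a legal input on which overtrading is forbidden.

Adding (11) and (12) shows that the expected gain per phase is at most $B/M$. As the number of phases grows, (5) forces $\lambda(\Phi+a(1-z))\le1$. By periodicity, every admissible sequence can be shifted into a sufficiently long window. Hence $\lambda K(z)\le1$. □

**Proof of Theorem 1(ii).** By Lemma 2, a smaller ratio would give the $(\lambda,z)$-guarantee for some $z<z_\beta$, with $\lambda=1/(1-z+\beta z)$. Lemma 1 then gives $\lambda K(z)>1$, which contradicts Lemma 6. The arrivals in that lemma are deterministic, so knowing them does not help. □

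### 3.4. Hard constraints and finitely many bids

The model of [1] has no imbalance settlement. The ratios of Theorem 1 remain exact under that restriction, given the quantities of the concurrent auctions.

**Proposition 1.** *Let $a=0$ and $\rho=B$. Suppose that the bid for slot $i$ may use $e(t)$ for all $t$ with $\sigma(t)<i$. For sessions, this means knowing the quantities of the current session. Then the ratios of Theorem 1 are attained by a strategy that always satisfies (1).*

**Proof.** Since $|I_t|\le k(t)$, each lane is a single unit. Call $t$ the *deadline* of unit $s$ if $U(t-1)-B<s\le U(t)-B$. In each slot $i\in(\sigma(t),t]$ in which $s$ is live, let it trade unconditionally what it would trade at quality $1$. By assumption, these slots are recognized in time.

No bid of $s$ depends on the outcomes of these slots. Its total trade is therefore at most $1$ by Lemma 3, and is known when the bid for slot $t$ is formed. Add the remainder up to $1$ to that bid, again unconditionally.

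Every unit now trades at most $1$ in total, and exactly $1$ by its deadline. Hence (1) holds. No trade has decreased, so neither has the gain. □

A limit of $m\ge2$ price–quantity pairs per slot can be handled by the rounding argument of [1]. Run LAGBID on prices rounded to the grid $\{\theta^{j/(m-1)}:0\le j<m\}$, upward for the buyer and downward for the seller. Each curve then needs at most $m$ pairs. The true prices are at least as favorable as the rounded ones, and rounding changes OPT by a factor of at most $\theta^{1/(m-1)}$. The ratio thus grows by at most that factor. For $\rho=B$, Theorem 1 therefore gives the limit of the optimal ratio as $m\to\infty$.

## 4. Evaluation of market designs

This section addresses three questions. What does simultaneous clearing cost? How much do the details of the calendar and the speed of the storage matter? Can a market rule remove the loss?

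### 4.1. Sessions of simultaneous auctions

**Theorem 2.** *For sessions of $D$ slots, the ratios of Theorem 1 satisfy the following.*

*(a) If $a=0$ and $D\ge2$, then*
$$\alpha_{\rm buy}=\theta-\frac{\theta-1}{D}.$$
*If also $\theta\le(D-1)^2$, then $\alpha_{\rm sell}=D\theta/(\theta+D-1)$.*

*(b) If $a=1$ and $D\le2$, both ratios equal the sequential ratios. If $a=1$ and $D\ge3$, then*
$$\alpha_{\rm buy}=\frac{(1+\sqrt{D\theta})^2}{1+D+2\sqrt{D\theta}} .$$

*(c) For every $a$,*
$$\lim_{\theta\to\infty}\frac{\alpha_{\rm sell}}{\ln\theta}=\kappa_D:=\sup_{g>1}\frac{D(g-1)}{(D-1+g)\ln g}.$$

**Proof.** Consider a session that starts at level $y$, meaning $z$ plus all earlier increments. The map $\Delta\mapsto\Delta/(y+\Delta)$ is concave, so in (2) we may equalize the $D$ increments of the session. The session is then described by one value $v\in[y,1]$. It contributes $D(v-y)h(v)$ and ends at level $y'=y+D(v-y)$. Once the level reaches $1$, no further increment is possible.

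*(a)* Let $z\ge1/D$, and let the last nontrivial session start at level $y$. It contributes at most $D(1-y)$. The earlier sessions contribute at most $(y-z)/z\le D(y-z)$. Thus $K(z)=D(1-z)$, attained by one session with $v=1$.

With this formula, (3) gives $z_\beta=(D-1)/(D-1+\beta)$. This is at least $1/D$ exactly when $\beta\le(D-1)^2$. Substituting $\beta=1/\theta$ and $\beta=\theta$ proves (a).

*(b)* For $a=1$, a session contributes at most $D(1-\sqrt y)^2$, with equality at $v=\sqrt y$.

Let $D=2$. If $y'\le1$, then $v$ is the midpoint of $[y,y']$, and convexity of $h$ bounds the contribution by $\int_y^{y'}h$. If $y'>1$, we use $2(1-\sqrt y)^2\le\int_y^1h$. This holds because the right side minus the left vanishes at $y=1$ and has derivative $-(y^{-1/2}-1)^2$. Summing over sessions and using (4) gives $K(z)=\ln(1/z)$.

Now let $D\ge3$ and $z\ge1/3$. Put $V(y)=D(1-\sqrt y)^2$ for $y\le1$, and $V(y)=0$ for $y>1$. We claim that each session contributes at most $V(y)-V(y')$. This is already shown if $y'\ge1$.

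Otherwise, write $y=\phi^2$, $y'=\psi^2$, and $F=D-1$, so that $v=(F\phi^2+\psi^2)/D$. After division by $\psi-\phi>0$, the claim becomes
$$H(\psi):=(\phi+\psi)\Big(F+\frac{D}{F\phi^2+\psi^2}\Big)\le2D .$$
We have $\psi^2+2\phi\psi-F\phi^2\le D\psi^2/F$ and $(F\phi^2+\psi^2)^2\ge4F\phi^2\psi^2$. Hence
$$H'(\psi)=F-\frac{D(\psi^2+2\phi\psi-F\phi^2)}{(F\phi^2+\psi^2)^2}\ge F-\frac{D^2}{4F^2\phi^2}\ge2-\frac{27}{16}>0 .$$
The claim now follows from
$$H(1)-2D=\frac{(\phi-1)(F\phi-1)^2}{F\phi^2+1}\le0 .$$

Telescoping shows that a single session is optimal, so $L(z)=D(1-\sqrt z)^2$ for $z\ge1/3$. The equation $L(z)=z/\theta$ is solved by $z=D\theta/(1+\sqrt{D\theta})^2$, which exceeds $1/3$. Substituting into $\alpha_{\rm buy}=1/(1-z+z/\theta)$ proves (b).

*(c)* By Lemma 1, $K(z)$ differs from $\sup\sum_t\Delta_t/v_t$ by at most $D$, and the final level is at most $D$. A session with $y'=gy$ adds $D(g-1)/(D-1+g)\le\kappa_D\ln g$ to this sum. The sum is therefore at most $\kappa_D\ln(D/z)$.

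Conversely, any factor $g$ can be repeated $\lfloor\ln(1/z)/\ln g\rfloor$ times. Hence $K(z)/\ln(1/z)\to\kappa_D$ as $z\to0$. Finally, $z_\theta=(\alpha_{\rm sell}-1)/(\theta-1)$ and (4) imply $\alpha_{\rm sell}=\Theta(\ln\theta)$ for fixed $D$. Thus $\ln(1/z_\theta)\sim\ln\theta$. □

**Table 2.** Optimal ratios for sessions, with $\theta=100$ and $\rho=B$.

| Slots per session | Buyer, $a=0$ | Buyer, $a=1$ | Seller, $a=0$ |
|---|---|---|---|
| 1 | 7.40 | 7.40 | 3.63 |
| 12 | 91.75 | 15.44 | 10.81 |
| 24 | 95.88 | 20.32 | 19.51 |
| 96 | 98.97 | 33.44 | 49.23 |

A buyer who ignores the storage is $\theta$-competitive. Table 2 thus shows that forbidding overbuying in a day-ahead session removes almost all of the worst-case benefit of fast storage.

### 4.2. Other calendars and slow storage

**Theorem 3.** *For any calendar of lag $D\ge2$, both ratios of Theorem 1 are at least their values for sessions of $D$ slots. Moreover,*
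$$\alpha_{\rm buy}\le\Big(1-\frac1D\Big)\theta+\frac1{D-1}\quad(a=0),\qquad\qquad \alpha_{\rm buy}\le1+\sqrt{D\theta/2}\quad(a=1),$$
*and for every $a$,*
$$\limsup_{\theta\to\infty}\frac{\alpha_{\rm sell}}{\ln\theta}\le\inf_{R>1}\Big(R+\frac D{\ln R}\Big).$$
*Both this infimum and $\kappa_D$ are $(1+o(1))\,D/\ln D$ as $D\to\infty$.*

**Proof.** Choose $t$ with $\sigma(t)=t-D$. None of the slots $t-D+1,\dots,t$ sees the price of another, and we call them a *blind block*. Sufficiently spaced periodic copies of this block reproduce the session calendar. So $K$ is at least its session value. The same then holds for $z_\beta$, and by Lemma 2 for both ratios.

Write $c=\alpha_{\rm buy}$ and $z=z_{1/\theta}$. For $a=0$, (4) gives
$$\frac1c\le\frac{D(1-z)}z=\frac{D(\theta-c)}{\theta(c-1)} .$$
This rearranges to $c\le(1-1/D)\theta+\theta/(cD)$. Inserting $c\ge(1-1/D)\theta$ in the last term gives the first bound.

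For $a=1$, (4) gives
$$\frac z\theta=L(z)\le D\int_z^1\frac{1-v}{v}\,dv\le \frac{D(1-z)^2}{2z}.$$
Hence $c\le1/(1-z)\le1+\sqrt{D\theta/2}$.

For the seller, take an admissible sequence and put $y_t=z+\sum_{i\le t}\Delta_i$. Then $v_t\ge\max\{y_{t-D},\Delta_t\}$. If $y_t\le Ry_{t-D}$, we have
$$\Delta_t/v_t\le R\Delta_t/y_t\le R\ln(y_t/y_{t-1}).$$
Otherwise, $\Delta_t/v_t\le1\le\ln(y_t/y_{t-D})/\ln R$. Summing gives
$$\sum_t\Delta_t/v_t\le(R+D/\ln R)\ln(D/z),$$
and we conclude as in Theorem 2(c). For the last assertion, take $R=D/\ln^2D$ here and $g=D\ln D$ in the definition of $\kappa_D$. □

For a fixed rate $\rho<B$, Theorem 1(i) gives an upper bound that we do not claim to be tight. The next result shows that slow storage does not escape the loss.

**Proposition 2.** *Let $\rho=B/n$ for an integer $n\ge1$, and let the calendar have lag $D$. Every randomized strategy obeys the following bounds.*

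*(a) If $D\ge n$, its ratio is at least the ratio of Theorem 1 for sessions of $\lfloor D/n\rfloor$ slots.*

*(b) If $a=0$ and $D\ge2$, its ratio for CostMin is at least $1+\frac{\theta-1}{4}\min\{1,D/n\}$.*

**Proof.** *(a)* In each blind block, form $\lfloor D/n\rfloor$ groups of $n$ slots. Give the slots of a group a common quality, and give all unused slots quality $0$. A plan can trade $B$ within one group. The proof of Lemma 6 then applies with groups in place of the window slots and the final slot.

*(b)* Start each phase as in Lemma 6, and continue with $n$ disjoint blind blocks. In each block, one independent, uniformly random slot has quality $1$. All other qualities are $0$. Let $R_j$ be $B$ minus the amount bought at quality $1$ in the first $j$ blocks.

The bids of block $j$ must avoid an overtrade even if all $D$ qualities equal $1$. Their quantities at quality $1$ therefore sum to at most $R_{j-1}$. This gives $\mathbb E[R_j]\ge(1-1/D)\,\mathbb E[R_{j-1}]$.

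Put $\ell=\min\{n,D\}$. The rate limit gives $R_{n-\ell}\ge\ell\rho$, so
$$\mathbb E[R_n]\ge\ell\rho\,(1-1/D)^\ell\ge\ell\rho/4 .$$
By the cost formula in Lemma 2, the long-run expected cost per phase is $B+(\theta-1)\mathbb E[R_n]$. The offline cost per phase is $B$. □

### 4.3. Operator-enforced inventory limits

Suppose that the operator reduces the cleared quantity to $r(t-1)+e(t)$ whenever it would be larger. The random reservation price used for search in [5] then removes the effect of delay.

**Proposition 3.** *Under this rule, for every calendar and all rate limits, a randomized strategy with two price–quantity pairs per slot attains the sequential ratios.*

**Proof.** Let $z$ solve (3) for $D=1$, and let $\lambda=1/\ln(1/z)$. Draw $\tau\in[z,1]$ once, with density $\lambda/\tau$. In each slot, bid $e(t)-f(t)$ unconditionally, and a further $k(t)$ if $q(t)\ge\tau$. These bids use no past prices.

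Let $X_\tau$ and $X^*_\tau$ be the running totals of $w$ over slots with $q\ge\tau$, for this strategy and for a plan with backlog $r^*$. We claim that
$$X_\tau-X_\tau^*\ge(r^*-r)^+$$
at all times. Consider one slot, and let bars denote the backlogs after it.

If $q<\tau$, then $\bar r=\min\{r+f,B\}$ and $\bar r^*\le\min\{r^*+f,B\}$. The left side is unchanged, and the right side does not grow.

If $q\ge\tau$, then $\bar r=(r-\rho)^+$ and $\bar r^*\ge(r^*-\rho)^+$, so $\bar r-\bar r^*\le(r-r^*)^+$. The left side changes by $(r-\bar r)-(r^*-\bar r^*)$. It thus becomes at least $(r-r^*)^++\bar r^*-\bar r\ge(\bar r^*-\bar r)^+$, which proves the claim.

The expected gain from the conditional bids is therefore at least
$$\mathbb E[\tau X_\tau]\ge\lambda\int_z^1X^*_\tau\,d\tau\ge\lambda\sum_t(q(t)-z)\,w^*(t).$$
The proof ends as for Theorem 1(i). □

## 5. Concluding remarks

Lee et al. [1] showed that enough bids compensate for not knowing the current price. We have shown that they generally cannot compensate for not knowing the outcomes of other outstanding bids. For every periodic calendar, the function $K$ determines the resulting loss exactly when $\rho=B$, and bounds it for all other rate limits. The size of the loss depends strongly on how the market treats overtrading.

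Three problems remain open: the exact ratio for a fixed rate $\rho<B$, the effect of conversion losses, and bidding under delay when demand or supply is known only through forecasts.
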